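# BOLZA PROBLEMS WITH SMOOTH COMPETITORS: NECESSARY CONDITIONS, SHARP RATES, AND A COUNTEREXAMPLE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Loewen and Rockafellar gave necessary conditions for the Generalized Problem of Bolza with variable times and state constraints, and asked whether they apply to arcs that are optimal only among Lipschitzian arcs. We show by a scalar example that their theorem, as stated in their 1996 preprint, is false. After one localizing inequality is made one-sided, their hypotheses yield their conditions for every arc that costs no more than the nearby admissible $C^{1,1}$ arcs. No smaller linear class of competitors containing the constants will do. Under the same hypotheses, suppose that a minimizer has velocity in $L^s$, $1\le s<\infty$, and has no singular multiplier. Then bounding the speed by $R$ raises the optimal value by $o(R^{-s})$, and bounding the acceleration by $\Lambda$ raises it by $o(\Lambda^{-s/(s+2)})$, with all constraints met exactly. State-constrained examples show that neither rate can be improved.

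**Key words.** Bolza problem, free time, state constraints, Euler-Lagrange inclusion, Lavrentiev phenomenon, singular multiplier, nonsmooth analysis.

**AMS subject classifications.** 49K05, 49K21, 49J52

## 1. Overview

This paper examines how far the necessary conditions of Loewen and Rockafellar [12] can be extended. The unknowns are a nondegenerate interval $[a,b]$ and an arc (absolutely continuous function) $x\colon[a,b]\to\mathbb R^n$, and the problem is

$$
\text{(P)}\qquad
\begin{aligned}
&\text{minimize}\quad J[x]:=l(a,x(a),b,x(b))+\int_a^bL(t,x(t),\dot x(t))\,dt\\
&\text{subject to}\quad (t,x(t))\in S\cap\Omega\quad\forall t\in[a,b].
\end{aligned}
$$

The functions $l$ and $L$ take values in $\mathbb R\cup\{+\infty\}$, the set $S$ is the graph of a state constraint, and the open set $\Omega$ localizes the problem. An arc is *admissible* if it obeys the constraint, $l$ is finite at its endpoints, and $L$ is integrable along it.

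The conditions of [12] are asserted for arcs that are optimal against all absolutely continuous competitors. Whether Lipschitzian competitors suffice is left open in [12, §1.3]. We first show that one hypothesis needs correction, even for the original assertion. We then identify the smallest class of competitors that suffices, and determine the worst-case cost of bounding their first or second derivatives. All references to [12] concern the preprint of 5 February 1996; we have not compared it with the journal version.

The results are stated in this section. Sections 2 and 3 contain the examples and lower bounds, and Sections 4 and 5 prove the positive assertions.

**1.1. Notation.** We write $N_A$ for the limiting normal cone to a set $A$, $\overline N_A$ for its closed convex hull, and $\Psi_A$ for the indicator of $A$. The set of limiting subgradients of $f$ is $\partial f$; see [18]. For locally Lipschitzian $f$, the symbols $\overline\partial f$ and $f^\circ$ denote Clarke's generalized gradient and directional derivative [3]. The closed unit ball is $\mathbb B$, and $c_+=\max\{c,0\}$.

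**1.2. Hypotheses.** Fix an admissible arc $\bar x$ on $[\bar a,\bar b]$, not necessarily optimal. Write $z=(t,x)$, and put

$$
\bar z(t)=(t,\bar x(t)),\qquad \bar L(t)=L(\bar z(t),\dot{\bar x}(t)),\qquad \bar e=(\bar z(\bar a),\bar z(\bar b)).
$$

Let $\Omega$ be the open $\rho$-neighbourhood of the graph of $\bar x$, and let $H(z,p)=\sup_v\{\langle p,v\rangle-L(z,v)\}$. In this notation the assumptions of [12, Theorem 3.1] are as follows.

**(H1)** $l$ is lower semicontinuous near $\bar e$.

**(H2)** $L(z,\cdot)$ is convex for each $z\in\Omega$.

**(H3)** $L$ is lower semicontinuous on $\Omega\times\mathbb R^n$, and the set $\operatorname{epi}L(z,\cdot)$ varies continuously with $z\in\Omega$.

**(H4)** For some $\delta,\kappa>0$ and almost every $t$, the estimate

$$
|\zeta|\le\kappa\,(1+|p|+|H(z,p)|)\qquad\forall(\zeta,p)\in\partial L(z,v)\tag{1.1}
$$

holds whenever

- (i) $|z-\bar z(t)|<\rho$,
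- (ii) $|v-\dot{\bar x}(t)|<\delta(1+|\dot{\bar x}(t)|)$,
- (iii) $|L(z,v)-\bar L(t)|<\delta(1+|\bar L(t)|)$.

**(H5)** $S$ is closed.

**(CQ)** The cone $N_S(\bar z(t))$ is pointed for every $t\in[\bar a,\bar b]$.

Our correction removes the absolute value from the left side of (iii).

**(H4′)** Hypothesis (H4) holds with (iii) replaced by

- (iii′) $L(z,v)-\bar L(t)<\delta(1+|\bar L(t)|)$.

We call (H1)–(H3), (H4′), (H5) and (CQ) the *corrected hypotheses*.

**1.3. Multipliers.** Consider $\lambda\in\{0,1\}$ and a function $q=(-h,p)\colon[\bar a,\bar b]\to\mathbb R\times\mathbb R^n$ of bounded variation. Jumps are allowed, including at the endpoints, but the singular part of $dq$ must be $\overline N_S(\bar z(t))$-valued. Suppose that

$$
\dot q(t)\in\operatorname{co}\{\zeta:(\zeta,p(t),-\lambda)\in N_{\operatorname{epi}L}(\bar z(t),\dot{\bar x}(t),\bar L(t))\}+\overline N_S(\bar z(t))\quad\text{a.e.},\tag{1.2}
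$$

$$
h(t)=\langle p(t),\dot{\bar x}(t)\rangle-\lambda\bar L(t)\quad\text{a.e.},\tag{1.3}
$$

$$
(q(\bar a),-q(\bar b),-\lambda)\in N_{\operatorname{epi}l}(\bar e,l(\bar e)).\tag{1.4}
$$

We call $q$ a *normal multiplier* if $\lambda=1$, and a *singular multiplier* if $\lambda=0$ and $q\not\equiv0$.

These are the two alternatives of [12, Theorem 3.1], in Lagrangian form. Under the corrected hypotheses, a normal multiplier also satisfies the Hamiltonian inclusion stated there, and the identity $h(t)=H(\bar z(t),p(t))$ a.e. This follows from [12, §1.6] and [17, Theorem 1.1], whose qualification condition is supplied by Lemma 4.1 below. We shall not need the Hamiltonian form.

**1.4. Theorem.** *There is a problem* (P) *with $n=1$, a fixed interval and no state constraint, satisfying* (H1)–(H5) *and* (CQ)*, whose unique solution $\bar x\equiv0$ has neither a normal nor a singular multiplier. Hence Theorems* 1.4 *and* 3.1 *of* [12] *are false as stated there.*

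The correction restores those theorems and yields considerably more. For $R\ge1$, let

$$
T(R):=\int_{\bar a}^{\bar b}\Big(\frac{|\dot{\bar x}(t)|}{R}-1\Big)_+dt .
$$

This is the extra time needed to traverse $\bar x$ under the speed limit $R$. For an arc $x$ on $[a,b]$, let $d_F(x,\bar x)$ be the infimum of $\max_t|(\theta(t),x(\theta(t)))-\bar z(t)|$ over all increasing homeomorphisms $\theta\colon[\bar a,\bar b]\to[a,b]$.

**1.5. Theorem.** *Assume the corrected hypotheses, and suppose that $\bar x$ has no singular multiplier. There are $C,\tau_0>0$ such that, whenever $R\ge1$, $0<\tau\le\tau_0$ and $T(R)\le\tau$, some admissible arc $x$ of class $C^{1,1}$ satisfies*

$$
\|\dot x\|_\infty\le CR,\qquad\|\ddot x\|_\infty\le CR^2/\tau,\qquad d_F(x,\bar x)\le C\tau,\tag{1.5}
$$

*together with*

(a) *$J[x]\le J[\bar x]-\tau$, if $\bar x$ has no normal multiplier either;*

(b) *$J[x]\le J[\bar x]+C\tau$, in any case.*

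Since $T(R)\to0$ as $R\to\infty$, part (a) has the following immediate consequence. It answers the question of [12, §1.3] under the corrected hypotheses.

**1.6. Corollary.** *Assume the corrected hypotheses. If $J[\bar x]\le J[x]$ for all admissible $C^{1,1}$ arcs $x$ with $d_F(x,\bar x)$ sufficiently small, then $\bar x$ has a normal or a singular multiplier. In particular, this applies if $\bar x$ is optimal among Lipschitzian arcs, even when the infimum of* (P) *is smaller than $J[\bar x]$.*

Now suppose that $\bar x$ solves (P). Taking infima over admissible arcs, define

$$
\begin{aligned}
E_1(R)&:=\inf\{J[x]:\|\dot x\|_\infty\le R\}-J[\bar x],\\
E_2(\Lambda)&:=\inf\{J[x]:x\in C^{1,1},\ \|\ddot x\|_\infty\le\Lambda\}-J[\bar x].
\end{aligned}
$$

**1.7. Corollary.** *Assume the corrected hypotheses, and suppose that $\bar x$ solves* (P) *and has no singular multiplier. If $\dot{\bar x}\in L^s$ with $1\le s<\infty$, then*

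$$
E_1(R)=o(R^{-s}),\qquad E_2(\Lambda)=o(\Lambda^{-s/(s+2)})\qquad(R,\Lambda\to\infty).
$$

*If $\dot{\bar x}\in L^\infty$, then $E_2(\Lambda)=O(\Lambda^{-1})$.*

The case $s=1$ requires no regularity of $\bar x$ and gives the rates $o(R^{-1})$ and $o(\Lambda^{-1/3})$. Both corollaries are best possible.

**1.8. Theorem.** *The following problems exist, each on the fixed interval $[0,1]$ and each satisfying the corrected hypotheses.*

(a) *Let $\mathcal C$ be any linear space of scalar arcs on $[0,1]$ that contains the constants but does not contain all of $C^{1,1}$. There is a problem without state constraints in which $\bar x\equiv0$ is optimal among the admissible arcs in $\mathcal C$, but has neither a normal nor a singular multiplier.*

(b) *Let $1\le s<\infty$, and let $\omega$ be any positive function tending to $0$ at infinity. There is a state-constrained problem with $n=3$ whose unique solution has velocity in $L^s$ and has no singular multiplier, and for which*

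$$
E_1(R)\ge\omega(R)R^{-s},\qquad E_2(\Lambda)\ge\omega(\Lambda)\Lambda^{-s/(s+2)}\tag{1.6}
$$

*for arbitrarily large $R$ and $\Lambda$. There is also such a problem in which* (1.6) *holds for all large $R$ and $\Lambda$, with $\omega(r)=c/\log^2r$ for some $c>0$.*

(c) *There is a state-constrained problem with $n=3$ whose unique solution is Lipschitzian and has no singular multiplier, and for which $E_2(\Lambda)\ge1/(8\Lambda)$ for all $\Lambda\ge2$.*

For example, (a) shows that $C^2$ competitors do not suffice. We make no claim that the rates are optimal for problems without state constraints.

**1.9. Related Work.** Necessary conditions that use only bounded changes of velocity are known from Ioffe and Rockafellar [9] and from Clarke's stratified theory [4]. The Lipschitzian case of Corollary 1.6 is therefore to be expected. Those methods use merely measurable perturbations of the velocity, and do not produce $C^{1,1}$ competitors.

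The principle that an infimum gap forces an abnormal multiplier is due to Warga [19]. It has been developed by Kaśkosz [10], Palladino and Vinter [16], and Palladino and Rampazzo [15]. Fusco and Motta [8] treat state constraints and nondegeneracy, and Motta, Palladino and Rampazzo [14] treat higher-order conditions. The Lavrentiev gap has also been excluded by inward-pointing conditions, in Frankowska and Tonon [7], and by reparametrization, in Alberti and Serra Cassano [1] and Mariconda [13]. Our first step, slowing the arc down, comes from this last line of work.

These gap theorems are qualitative. Theorem 1.5 is a quantitative form of Warga's principle, for an extended-valued integrand and the multipliers of [12]. To our knowledge, the counterexample, the threshold $C^{1,1}$ for these conditions, and the sharp rates are new.

## 2. A Problem without Multipliers

*Proof of Theorem 1.4.* Take $\bar x\equiv0$ on $[0,1]$, $\rho=1/32$, and $S=\mathbb R^2$. Let $l$ be the indicator of the conditions

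$$
a=0,\qquad b=1,\qquad x(1)=2x(0).
$$

Put $e(t,x)=(t^3-x)_+$ and $f(t,x)=\sqrt{(x-t^3)_+}$, and define

$$
L(t,x,v):=\min\{-\vartheta:\ 0\le\vartheta\le1,\ v=f(t,x)+\vartheta e(t,x)\},
$$

with $\min\emptyset=+\infty$. The set $\operatorname{epi}L(t,x,\cdot)$ consists of the points on or above the segment from $(f,0)$ to $(f+e,-1)$. Both endpoints depend continuously on $(t,x)$, so (H2) and (H3) hold. Hypotheses (H1), (H5) and (CQ) are clear.

We verify (H4) with $\delta=1/2$ and $\kappa=2$. For $t>0$ we have $\bar L(t)=0$, so (iii) reads $|L(z,v)|<1/2$. Where $e(z)=0$, the only finite value of $L(z,\cdot)$ is $-1$. Hence (iii) forces $e(z)>0$ and $0\le v<e(z)/2$. Near such a point $e$ is smooth, and

$$
L(z,v)=-v/e(z)+\Psi_{[0,\infty)}(v).\tag{2.1}
$$

Every subgradient $(\zeta,p)$ therefore has $\zeta=v\nabla e/e^2$ and $p\le-1/e$. Since $|\nabla e|\le4$ on $\Omega$, we obtain $|\zeta|\le2|p|$.

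Next let $x$ be admissible, and put $c=x(0)$, so that $|c|<1/32$. Since $\dot x\ge0$ and $x(1)=2c$, we have $c\ge0$. If $c>0$, then $\dot x(t)\ge(c/2)^{1/2}$ for almost all $t\le(c/2)^{1/3}$. Thus

$$
c=x(1)-x(0)\ge(c/2)^{5/6},
$$

which gives $c\ge1/32$, a contradiction. So $c=0$ and $x\equiv0$. The arc $\bar x$ is the only admissible one, and hence the solution.

Finally, (2.1) gives

$$
N_{\operatorname{epi}L}(\bar z(t),0,0)=\{(0,p,-\lambda):\lambda\ge0,\ p\le-\lambda t^{-3}\}\qquad(0<t\le1).
$$

Any solution of (1.2) is thus constant, with $p\le-\lambda t^{-3}$ for almost all $t$. This forces $\lambda=0$. Condition (1.4) requires $p(0)=2p(1)$, so $p=0$. Then (1.3) gives $h=0$. ∎

**2.1. Remarks.** For small $t$, the set $\operatorname{epi}L$ has vertical walls close to $(\bar z(t),0,0)$, along which the velocity $f$ is not uniformly Lipschitzian. These walls rise from points where $L=-1$, and condition (iii) exempts such points from (1.1). The example also satisfies the fixed-time hypothesis quoted in [12, (5.19)–(5.20)], so the difficulty does not come from the variable time interval.

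Results that assume the Aubin property of the epigraph outright are unaffected. So is [12, Theorem 2.1], whose proof verifies (1.1) without any restriction on the finite value of $L$, and therefore verifies (H4′).

## 3. Lower Bounds

*Proof of Theorem 1.8(a).* Choose $\phi\in C^{1,1}[0,1]\setminus\mathcal C$. After adding a constant, we may assume $\phi>0$. Extend $A=\dot\phi/\phi$ to a Lipschitzian function on $\mathbb R$. Consider minimizing $x(0)$ on the interval $[0,1]$, with free endpoint values and

$$
L(t,x,v)=\Psi_{\{0\}}(v-A(t)x).
$$

This $L$ is the indicator of the graph of a function that is Lipschitzian on $\Omega$, so the corrected hypotheses hold at $\bar x\equiv0$. The admissible arcs are multiples of $\phi$, and only $\bar x$ among them lies in $\mathcal C$.

The function $A(t)x$ is strictly differentiable at $(t,0)$, with gradient $(0,A(t))$. Thus (1.2)–(1.4) give

$$
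\dot p=-Ap,\qquad h=0,\qquad p(0)=\lambda,\qquad p(1)=0.
$$

Their only solution is $\lambda=0$, $q\equiv0$. ∎

**3.1. A Tracking Problem.** Given an arc $\gamma\colon[0,1]\to\mathbb R^2$, consider the problem

$$
\begin{aligned}
&\text{minimize}\quad x_3(0)\\
&\text{subject to}\quad\dot x_3=0,\qquad(x_1,x_2)=\gamma\ \text{ at }t=0\text{ and }t=1,\\
&\phantom{\text{subject to}}\quad x_3(t)\ge\operatorname{dist}\big((t,x_1(t),x_2(t)),\operatorname{gph}\gamma\big)\quad\forall t\in[0,1].
\end{aligned}\tag{3.1}
$$

This is an instance of (P) with $L=\Psi_{\{0\}}(v_3)$, and we take $\rho=1$. The unique solution is $\bar x=(\gamma,0)$, with cost $0$.

The set $S$ is the epigraph of a Lipschitzian function. Hence every nonzero vector in $\overline N_S$ has negative last coordinate, and (CQ) holds. The other corrected hypotheses are immediate, since $L$ does not depend on $z$.

There is no singular multiplier. If $\lambda=0$, then (1.2) shows that the whole measure $dq$ is $\overline N_S(\bar z(t))$-valued, and that $p_1=p_2=0$ a.e. Condition (1.4) gives $p_3(0)=p_3(1)=0$. The sign of the last coordinate now forces $dq=0$. Thus $p\equiv0$, and $h\equiv0$ by (1.3).

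*Proof of Theorem 1.8(c).* Take $\gamma(t)=(|t-\frac12|,0)$. An admissible arc of cost $d$ has $|x_1-\gamma_1|\le2d$. If $\|\ddot x\|_\infty\le\Lambda$ and $\eta=1/\Lambda\le\frac12$, then

$$
2\eta-8d\le x_1(\tfrac12+\eta)+x_1(\tfrac12-\eta)-2x_1(\tfrac12)\le\Lambda\eta^2=\eta .
$$

Hence $d\ge1/(8\Lambda)$. ∎

For part (b) we use a curve that makes many turns at high speed. Take integers $N_j\ge2$ and numbers $c_j>0$ with $\sum_j c_j\le1$. Choose nonoverlapping intervals $I_j\subset[0,1]$ of lengths

$$
\tau_j=c_jN_j^{-s}.
$$

Let $\gamma_1(0)=0$, with $\dot\gamma_1=N_j$ on $I_j$ and $\dot\gamma_1=0$ elsewhere. Write $\gamma_1(I_j)=[y_j,y_j+N_j\tau_j]$. Define $\psi(y)=\operatorname{dist}(y-y_j,\tau_j\mathbb Z)$ on each of these intervals, and $\psi=0$ outside their union. Then $\psi$ is $1$-Lipschitzian. With $\gamma_2=\psi\circ\gamma_1$, we have

$$
\int_0^1|\dot\gamma|^s\,dt=2^{s/2}\sum_jc_j<\infty .
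$$

**3.2. Lemma.** *For this $\gamma$, every admissible arc of* (3.1) *with cost at most $\tau_j/16$ has $\|\dot x\|_\infty\ge N_j/4$. If it is of class $C^{1,1}$, it also has $\|\ddot x\|_\infty\ge N_j^2/(32\tau_j)$.*

*Proof.* Write $N=N_j$ and $\tau=\tau_j$, and let $d\le\tau/16$ be the cost. Each point $(t,x_1(t),x_2(t))$ lies within $d$ of some point $(t^*,\gamma(t^*))$. In particular,

$$
|x_2(t)-\psi(x_1(t))|\le2d\le\tau/8.\tag{3.2}
$$

For $1\le i\le2N-1$, let $t_i$ be the first time at which $x_1=y_j+i\tau/2$. The endpoint conditions ensure that these times exist and increase with $i$. The value $\gamma_1(t_i^*)$ is interior to $\gamma_1(I_j)$, so $t_i^*\in I_j$. Hence

$$
t_{2N-1}-t_1\le\tau+2d\le2\tau .
$$

During this time $x_1$ increases by $(N-1)\tau$. This gives the bound on the speed.

One of the $N-1$ intervals $[t_{2i-1},t_{2i+1}]$ has length $\Delta\le2\tau/(N-1)\le4\tau/N$. By (3.2), $x_2\ge3\tau/8$ at both of its endpoints, whereas $x_2(t_{2i})\le\tau/8$. On this interval $\dot x_2$ therefore takes a value at most $-\tau/(4\Delta)$ and a value at least $\tau/(4\Delta)$. Consequently

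$$
\|\ddot x\|_\infty\ge\frac{\tau}{2\Delta^2}\ge\frac{N^2}{32\tau}.\qquad∎
$$

*Proof of Theorem 1.8(b).* Put $R_j=N_j/5$ and $\Lambda_j=N_j^2/(40\tau_j)=N_j^{s+2}/(40c_j)$. By Lemma 3.2, both $E_1(R_j)$ and $E_2(\Lambda_j)$ are at least $\tau_j/16$. Thus

$$
R_j^s\,E_1(R_j)\ge\frac{c_j}{16\cdot5^s},\qquad\Lambda_j^{s/(s+2)}E_2(\Lambda_j)\ge\frac{c_j}{640}.\tag{3.3}
$$

For the first assertion take $c_j=2^{-j}$, and choose $N_j\to\infty$ so fast that $\omega(R_j)$ and $\omega(\Lambda_j)$ lie below the respective right sides of (3.3).

For the second take $N_j=2^j$ and $c_j=1/(2j^2)$. The sequences $R_j$ and $\Lambda_j$ then increase with bounded successive ratios, and their logarithms are comparable to $j$ for large $j$. Since $E_1$ and $E_2$ are nonincreasing, (3.3) gives the claim. ∎

**3.3. The Role of Time-Dependence.** The rates depend on the assumption, characteristic of [12], that (1.1) controls time as well as state. No Hölder condition in time can replace it.

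Given $0<\alpha<1$, choose $\beta\in(\frac{1+\alpha}2,1)$ and set

$$
L(t,v)=t^\alpha\big(|v-t^{-\beta}|-t^{-\beta}\big)\quad(t>0),\qquad L(t,v)=0\quad(t\le0).
$$

This integrand is finite, convex in $v$, independent of $x$, and locally $\alpha$-Hölder continuous. Minimize its integral over $[0,1]$ subject to $x(0)=0$. The solution has $\dot{\bar x}(t)=t^{-\beta}$. It has no singular multiplier, because $L$ is locally Lipschitzian for $t>0$. Nevertheless, for $R\ge1$,

$$
E_1(R)\ge\int_0^1t^\alpha(t^{-\beta}-R)_+\,dt=cR^{-(1+\alpha-\beta)/\beta},
$$

where $c>0$ and $(1+\alpha-\beta)/\beta<1$.

## 4. Consequences of the Corrected Hypotheses

The corrected hypotheses are in force from now on. Call $t\in[\bar a,\bar b]$ *good* if $\dot{\bar x}(t)$ exists, $\bar L(t)$ is finite, and the assertion of (H4′) holds at $t$. As in the Erdmann transform of [12], we treat time as a state. Put

$$
K(z):=\{\alpha(1,v,\gamma):\alpha>0,\ \gamma\ge L(z,v)\},\qquad\bar w(t):=(1,\dot{\bar x}(t),\bar L(t)).
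$$

Each $K(z)$ is a convex cone. The graph $G$ of $K$ is closed relative to the set of $(z,w)$ for which $z\in\Omega$ and $w$ has positive first coordinate.

The coordinates $(z,\alpha,v,\gamma)$ identify $G$ with the product of $(0,\infty)$ and $\operatorname{epi}L$. For $w=\alpha(1,v,\gamma)\in K(z)$ and $Q=(-h,p,-\lambda)$, this gives

$$
(\zeta,Q)\in N_G(z,w)\iff
\begin{cases}
(\zeta/\alpha,p,-\lambda)\in N_{\operatorname{epi}L}(z,v,\gamma),\\
h=\langle p,v\rangle-\lambda\gamma .
\end{cases}\tag{4.1}
$$

The same equivalence holds for regular (Fréchet) normals. Set

$$
\delta_0=\tfrac18\min\{\delta,1\},\qquad\kappa_0=3\kappa,\qquad\rho_0=\min\{\rho/2,\ \delta_0/(2\kappa_0)\}.
$$

**4.1. Lemma.** *Let $t$ be good, and let $(z,w)\in G$ satisfy $|z-\bar z(t)|<\rho$ and $|w-\bar w(t)|<4\delta_0$. Then $|\zeta|\le\kappa_0|Q|$ for all $(\zeta,Q)\in N_G(z,w)$.*

*Proof.* By passage to the limit, it suffices to treat regular normals. Use the notation of (4.1). Since $|\alpha-1|<4\delta_0\le\frac12$, we have

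$$
|v-\dot{\bar x}(t)|<8\delta_0(1+|\dot{\bar x}(t)|),\qquad|\gamma-\bar L(t)|<8\delta_0(1+|\bar L(t)|).
$$

As $L(z,v)\le\gamma$, the point $(z,v)$ satisfies (i), (ii) and (iii′). This is the step that requires the one-sided hypothesis.

If $\lambda>0$, then $\gamma=L(z,v)$ and $(\zeta/\alpha,p)/\lambda$ is a regular subgradient of $L$. Convexity in $v$ gives $H(z,p/\lambda)=h/\lambda$. So (1.1) yields

$$
|\zeta|/\alpha\le\kappa\big(\lambda+|p|+|\langle p,v\rangle-\lambda\gamma|\big).\tag{4.2}
$$

If $\lambda=0$, then $(\zeta/\alpha,p,0)$ is also a regular normal at $(z,v,L(z,v))$, because upward translations map the epigraph into itself. By [18, Theorem 8.9], it is a limit of regular normals with negative last coordinate, taken at points converging to $(z,v,L(z,v))$. Those points eventually satisfy (i), (ii) and (iii′), so (4.2) follows in the limit.

In either case $|\zeta|\le\frac32\sqrt3\,\kappa|Q|\le\kappa_0|Q|$. ∎

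The next lemma is a version of the usual truncation of a convex-valued multifunction; compare [11].

**4.2. Lemma.** *For good $t$, the set $K_t(z):=K(z)\cap(\bar w(t)+\delta_0\mathbb B)$ is nonempty, compact and convex for each $z\in\bar z(t)+\rho_0\mathbb B$. On this ball it is $4\kappa_0$-Lipschitzian in the Hausdorff metric.*

*Proof.* Fix $W\in\bar w(t)+\delta_0\mathbb B$. The function $f(z)=\min\{\operatorname{dist}(W,K(z)),2\delta_0\}$ is lower semicontinuous on the open ball $|z-\bar z(t)|<\rho$. Let $\zeta$ be a proximal subgradient of $f$ at $z$.

If $f(z)=2\delta_0$, then $z$ maximizes $f$ and $\zeta=0$. Otherwise let $w$ be the point of $K(z)$ nearest to $W$. For some $c$, the function

$$
(z',w')\mapsto|w'-W|-\langle\zeta,z'\rangle+c|z'-z|^2
$$

has a local minimum over $G$ at $(z,w)$. Hence $(\zeta,Q)\in N_G(z,w)$ for some $Q\in\mathbb B$, and Lemma 4.1 gives $|\zeta|\le\kappa_0$. A lower semicontinuous function on an open ball whose proximal subgradients are bounded by $\kappa_0$ is $\kappa_0$-Lipschitzian [5, Theorem 1.7.3]. This applies to $f$.

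Now let $z,z'\in\bar z(t)+\rho_0\mathbb B$. The choice $W=\bar w(t)$ gives $w''\in K(z')$ with $|w''-\bar w(t)|\le\delta_0/2$, which proves nonemptiness. Given $w\in K_t(z)$, the choice $W=w$ gives $w'\in K(z')$ with $|w'-w|\le\Delta:=\kappa_0|z-z'|$. The point

$$
\frac{\delta_0w'+2\Delta w''}{\delta_0+2\Delta}
$$

lies in $K_t(z')$ and is within $4\Delta$ of $w$. ∎

**4.3. Averaged Projections.** Extend $K_t$ to all $z\in\mathbb R^{1+n}$ by composing it with the projection onto $\bar z(t)+\rho_0\mathbb B$. Let $P_t(z,W)$ be the point of $K_t(z)$ nearest to $W$, and put

$$
\varphi_t(z,W)=\tfrac12|W-P_t(z,W)|^2.
$$

Both are measurable in $t$ and continuous in $(z,W)$, and $\nabla_W\varphi_t=W-P_t$. Write $\varphi_t^\circ(z,W;d)$ for the generalized derivative in the direction $(d,0)$. With $w=P_t(z,W)$, Lemma 4.2 gives

$$
|\varphi_t^\circ(z,W;d)|\le4\kappa_0|W-w|\,|d|.\tag{4.3}
$$

If in addition $|z-\bar z(t)|<\rho_0$ and $|w-\bar w(t)|<\delta_0$, then

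$$
\varphi_t^\circ(z,W;d)=\langle\zeta,d\rangle\quad\text{for some }\zeta\text{ with }(\zeta,W-w)\in N_G(z,w).\tag{4.4}
$$

Indeed, $\frac12|W-w'|^2\ge\varphi_t(z',W)$ for all $(z',w')\in G$ near $(z,w)$, with equality at $(z,w)$. At a point of differentiability, $(\nabla_z\varphi_t,W-w)$ is therefore a regular normal to $G$. Since $\varphi_t^\circ$ is the upper limit of $\langle\nabla_z\varphi_t,d\rangle$ over such points, (4.4) follows.

The projection need not be Lipschitzian in $z$. We repair this by averaging, as is done for the Steiner selection [2, §9.4]. Fix a smooth, even probability density $\chi$ supported in the unit ball of $\mathbb R^{n+2}$. For $0<\tau\le1$, integration by parts gives

$$
P_t^\tau(z,W):=\int P_t(z,W+\tau u)\chi(u)\,du=W+\frac1\tau\int\varphi_t(z,W+\tau u)\nabla\chi(u)\,du .
$$

The first expression is nonexpansive in $W$, and the second controls the dependence on $z$. For $W,W'\in\bar w(t)+\mathbb B$ we obtain

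$$
|P_t^\tau(z,W)-P_t^\tau(z',W')|\le\frac C\tau|z-z'|+|W-W'|,\tag{4.5}
$$

with $C$ independent of $t$ and $\tau$.

In particular, $P_t^1(z,\bar w(t))$, divided by its first coordinate, is a bounded Lipschitzian selection of $K(z)$ on $\bar z(t)+\rho_0\mathbb B$. The interiors of finitely many such balls cover the graph of $\bar x$. A partition of unity thus provides a bounded Lipschitzian function $w_0\colon\mathbb R^{1+n}\to\mathbb R^{n+2}$, with first coordinate $1$, such that

$$
w_0(z)\in K(z)\quad\text{for all $z$ near the graph of }\bar x.\tag{4.6}
$$

**4.4. The State Constraint.** Let $g(z)=\operatorname{dist}(z,S)-\operatorname{dist}(z,\mathbb R^{1+n}\setminus S)$, or $g\equiv-1$ if $S$ is the whole space. Then $g$ is $1$-Lipschitzian, $S=\{g\le0\}$, and

$$
g(\bar z(t))=0\implies\overline\partial g(\bar z(t))\subset\overline N_S(\bar z(t))\setminus\{0\}.\tag{4.7}
$$

This is known (see [6]), and we recall the reason. By (CQ), near $\bar z(t)$ the set $S$ is the epigraph of a Lipschitzian function $f$ in suitable orthogonal coordinates [18, 9.42]. Its boundary is therefore locally a null set. At a point of differentiability off the boundary, $\nabla g$ is a unit vector. It is a positive multiple of $(\xi,-1)$, where $\xi$ belongs to $\overline\partial f$ at the base of the nearest boundary point. Taking limits and convex hulls [3, Theorem 2.5.1] gives (4.7).

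## 5. Proofs of the Positive Results

We construct an auxiliary fixed-time problem whose extremals have Lipschitzian velocities, and impose the constraints and the desired decrease in cost through a penalty of weight $M$. If the penalty vanishes at the solution, we obtain the arc of Theorem 1.5(a). If it fails to vanish as $M\to\infty$, we obtain a multiplier for $\bar x$.

The only necessary condition we use is the following case of [3, Theorem 4.2.2].

> Let $\mathcal H(\sigma,Y,\Pi)$ be finite, measurable in $\sigma$, convex in $\Pi$, and Lipschitzian in $Y$ of rank $c(1+|\Pi|)$. Let $\mathcal L$ be its conjugate in $\Pi$, and let $l_0$ be Lipschitzian, so that the problem is calm. If an arc $Y$ gives a finite minimum to $l_0(Y(0),Y(\ell))+\int_0^\ell\mathcal L(\sigma,Y,Y')\,d\sigma$, then some arc $\Pi$ satisfies
> $$(-\Pi',Y')\in\overline\partial_{Y,\Pi}\mathcal H\ \text{ a.e.},\qquad(\Pi(0),-\Pi(\ell))\in\overline\partial l_0.\tag{5.1}$$

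Fix $M\ge1$, $R\ge1$ and $\tau>0$ with $T(R)\le\tau$, and put $\varepsilon=\tau/R$. Throughout, $C$ denotes constants independent of $M$, $R$ and $\tau$. We assume that $M\tau$ is smaller than a suitable constant of the same kind.

**Slowing Down and Averaging.** Define

$$
\hat\sigma(t)=\int_{\bar a}^t\max\{1,|\dot{\bar x}(t')|/R\}\,dt'.
$$

This maps $[\bar a,\bar b]$ onto $I=[0,\ell]$, where $\ell=\bar b-\bar a+T(R)$. Denote its inverse by $\hat t$. We have

$$
\hat\sigma'\ge1,\qquad|\dot{\bar z}|\le2R\,\hat\sigma'.\tag{5.2}
$$

On $I\times I$ let $k_0$ be the reflected averaging kernel

$$
k_0(\sigma,\varsigma)=\frac1{2\varepsilon}\big(\mathbf 1_{|\sigma-\varsigma|<\varepsilon}+\mathbf 1_{\sigma+\varsigma<\varepsilon}+\mathbf 1_{2\ell-\sigma-\varsigma<\varepsilon}\big).
$$

It has integral $1$ in each variable, vanishes for $|\sigma-\varsigma|\ge\varepsilon$, and satisfies

$$
\int_I|k_0(\sigma_1,\varsigma)-k_0(\sigma_2,\varsigma)|\,d\varsigma\le|\sigma_1-\sigma_2|/\varepsilon.\tag{5.3}
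$$

Put $k(\sigma,t)=k_0(\sigma,\hat\sigma(t))$ and $\beta(\sigma)=1-\int_{\bar a}^{\bar b}k(\sigma,t)\,dt$. Then

$$
0\le\beta\le1,\qquad\int_I\beta=T(R)\le\tau,\qquad|\bar z(t)-\bar z(\hat t(\sigma))|\le2\tau\ \text{ if }k(\sigma,t)>0.\tag{5.4}
$$

For a function $F$ of $(\sigma,t,u)$, write

$$
\mathsf A[F](\sigma)=\int_{\bar a}^{\bar b}\!\int F(\sigma,t,u)\,\chi(u)\,k(\sigma,t)\,du\,dt .
$$

We abbreviate $\hat w=\bar w(t)+\tau u$.

**An Auxiliary Problem.** The state is $(Z,r)$, where $Z=(z,y)$ and $z=(\theta,\xi)\in\mathbb R\times\mathbb R^n$. The scalar $y$ records the running cost of (P), and $r$ is a slack variable for the state constraint. The costate is $(Q,\varpi)$.

With $c_1=3+\sup|w_0|$, define

$$
\mathcal H=\mathsf A\Big[\max_{w\in K_t(z)}\Big\{\langle Q,w\rangle-\frac{|w-\hat w|^2}{2\tau}\Big\}\Big]+\beta(\sigma)\langle Q,w_0(z)\rangle-\frac M\varepsilon\big(g(z)+2c_1\tau-r\big)_+ .
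$$

From now on $W$ and $w$ stand for

$$
W=\hat w+\tau Q,\qquad w=P_t(z,W).
$$

Completing the square shows that the inner maximum is attained at this $w$, and equals

$$
\langle Q,\hat w\rangle+\tfrac\tau2|Q|^2-\varphi_t(z,W)/\tau.\tag{5.5}
$$

Since $|W-w|\le\tau|Q|+2$, (4.3) shows that $\mathcal H$ has the Lipschitz property required for (5.1). Its gradient in $Q$ is $\mathsf A[w]+\beta w_0(z)$, which is continuous in $(z,Q)$.

Let $\mathcal L$ be the conjugate of $\mathcal H$. It is nonnegative, since $\mathcal H\le0$ at $Q=0$. It is finite only if $r'=0$ and $Z'$ lies within $\delta_0$ of $\mathsf A[\bar w]+\beta w_0(z)$. By (5.2), every arc of finite auxiliary cost therefore obeys

$$
|\theta'-1|\le\delta_0,\qquad|z'|\le c_1R.\tag{5.6}
$$

If $r'=0$ and

$$
Z'=\mathsf A[w]+\beta w_0(z)\tag{5.7}
$$

for some $Q$, then conjugacy gives

$$
\mathcal L=\frac1{2\tau}\mathsf A[|w-\hat w|^2]+\frac M\varepsilon\big(g(z)+2c_1\tau-r\big)_+.\tag{5.8}
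$$

Let $D$ be the intersection of $\operatorname{epi}l$ with a closed ball about $(\bar e,l(\bar e))$, small enough that $D$ is compact. Put

$$
\Xi=\big(z(0),\,z(\ell),\,J[\bar x]-\tau-y(\ell)+y(0)\big),\qquad V=\big(\operatorname{dist}(\Xi,D)^2+r(0)^2\big)^{1/2}.
$$

The auxiliary problem is to minimize

$$
|Z(0)-(\bar z(\bar a),0)|+MV+\int_I\mathcal L\,d\sigma.\tag{5.9}
$$

A minimizing sequence has bounded initial values and uniformly bounded velocities. Since $\mathcal L$ is nonnegative, lower semicontinuous in state and velocity, and convex in velocity, a solution exists.

**A Comparison Arc.** Every solution of (5.7), for any continuous $Q(\cdot)$, satisfies

$$
\begin{aligned}
|z(\sigma)-\bar z(\hat t(\sigma))|&\le|z(0)-\bar z(\bar a)|+\int_0^\sigma\mathsf A[|w-\bar w|]+C\tau,\\
\Big|y(\ell)-y(0)-\int_{\bar a}^{\bar b}\bar L\,dt\Big|&\le\int_I\mathsf A[|w-\bar w|]+C\tau .
\end{aligned}\tag{5.10}
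$$

To see this, note that the term $\beta w_0$ contributes at most $C\tau$, by (5.4). Moreover,

$$
\int_0^\sigma\mathsf A[\bar w]=\int_{\bar a}^{\bar b}\Big(\int_0^\sigma k(\varsigma,t)\,d\varsigma\Big)\bar w(t)\,dt .
$$

The weight in parentheses lies in $[0,1]$. It agrees with the characteristic function of $\{\hat\sigma(t)\le\sigma\}$ except where $|\hat\sigma(t)-\sigma|<\varepsilon$. By (5.2), the integral of $|\dot{\bar z}|$ over this exceptional set is at most $4R\varepsilon=4\tau$. For $\sigma=\ell$ the weight is identically $1$. This proves (5.10).

Now solve (5.7) with $Q\equiv0$ and $Z(0)=(\bar z(\bar a),0)$, which is possible by (4.5). Since $\bar w(t)\in K_t(\bar z(t))$, we have

$$
|w-\bar w(t)|\le\tau+4\kappa_0|z(\sigma)-\bar z(t)|.
$$

By (5.4), (5.10) and Gronwall's lemma, $|z-\bar z\circ\hat t|\le C\tau$. Hence $|w-\bar w(t)|\le C\tau$ wherever $k>0$.

Take $r$ to be a sufficiently large fixed multiple of $\tau$. The last term of (5.8) then vanishes, the first is at most $C\tau$, and $V\le C\tau$ by (5.10). The minimum in (5.9) is therefore at most $CM\tau$.

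**Estimates for the Solution.** Let $(Z,r)$ now be a solution, and let $\Xi_0$ be a point of $D$ nearest to its $\Xi$. Replacing $V$ in (5.9) by $|(\Xi-\Xi_0,r(0))|$ does not lower the cost of any arc, and leaves that of $(Z,r)$ unchanged. So $(Z,r)$ also solves the modified problem, to which we apply (5.1).

We find that (5.7) holds, and that $r$ and the last coordinate of $Q$ are constant. Transversality provides a vector $(\eta,\eta_r)\in\mathbb B$, with $\eta=(\eta_a,\eta_b,-\lambda)$, such that

$$
Q(0)\in M(\eta_a,-\lambda)+\mathbb B,\qquad Q(\ell)=M(-\eta_b,-\lambda),\qquad\varpi(0)=M\eta_r,\qquad\varpi(\ell)=0.\tag{5.11}
$$

If $V>0$, then $(\eta,\eta_r)=(\Xi-\Xi_0,r)/V$. In that case it is a unit vector, and $\eta\in N_D(\Xi_0)$.

Write $Q=(q,-M\lambda)$. Formula (5.5), the sum and chain rules, Fatou's lemma and measurable selection give

$$
q'=\zeta+\zeta_0+\mu\nu,\qquad\varpi'=-\mu,\tag{5.12}
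$$

where, almost everywhere,

$$
\langle\zeta,d\rangle\le\tau^{-1}\mathsf A[\varphi_t^\circ(z,W;d)]\quad\forall d\in\mathbb R^{1+n},\qquad|\zeta_0|\le C\beta|Q|,\qquad\nu\in\overline\partial g(z).\tag{5.13}
$$

Here $0\le\mu\le M/\varepsilon$. We have $\mu=M/\varepsilon$ where $g(z)+2c_1\tau>r$, and $\mu=0$ where $g(z)+2c_1\tau<r$. By (5.11),

$$
\int_I\mu=M\eta_r\le M.\tag{5.14}
$$

Each term in (5.9) is at most $CM\tau$. Hence (5.8), the Cauchy-Schwarz inequality and (5.10) give

$$
|r|\le C\tau,\qquad\int_I\mathsf A[|w-\hat w|]\le C\sqrt M\,\tau,\tag{5.15}
$$

$$
\max_I|z-\bar z\circ\hat t|+|\Xi-(\bar e,l(\bar e))|\le CM\tau.\tag{5.16}
$$

By (4.3) and (5.13), $|\zeta|\le4\kappa_0(|Q|+\tau^{-1}\mathsf A[|w-\hat w|])$. Apply Gronwall's lemma from the right endpoint, where $|Q(\ell)|\le M$, using (5.14) and (5.15). This gives the first of the following estimates:

$$
\max_I|Q|+\int_I(|Q'|+|\zeta|)\le CM,\qquad|Q'|\le CMR/\tau\ \text{ a.e.}\tag{5.17}
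$$

The second follows from the first, since $|w-\hat w|\le2$ and $\mu\le MR/\tau$.

Because $M\tau$ is small, we now know that $\tau|Q|\le1$, that (4.6) applies at every $z(\sigma)$, and that $|z(\sigma)-\bar z(t)|<\rho_0$ whenever $k(\sigma,t)>0$.

**5.1. Lemma.** *If $V=0$, then $x=\xi\circ\theta^{-1}$ is an admissible $C^{1,1}$ arc for* (P)*, and*

$$
J[x]\le J[\bar x]-\tau,\qquad\|\dot x\|_\infty\le CR,\qquad\|\ddot x\|_\infty\le CR^2/\tau,\qquad d_F(x,\bar x)\le CM\tau .
$$

*Proof.* We have $r=0$ and $\Xi\in\operatorname{epi}l$. Suppose that $g(z(\sigma_0))>0$ for some $\sigma_0$. By (5.6), $g(z)+2c_1\tau>0$ on a subinterval of $I$ of length $2\varepsilon$. Then $\int_I\mu\ge2M$, contrary to (5.14). So $z$ stays in $S$, and it stays in $\Omega$ by (5.16).

Equation (5.7) represents $Z'(\sigma)$ as the barycentre of a probability measure on the closed convex set of points of $K(z(\sigma))$ with first coordinate at least $1-\delta_0$. Therefore $Z'\in K(z)$, that is,

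$$
y'\ge\theta'L(z,\xi'/\theta').
$$

Along $x$, the integrand is also bounded below, by lower semicontinuity and (5.6). Since $\Xi\in\operatorname{epi}l$, the arc $x$ is admissible, and

$$
J[x]\le l(z(0),z(\ell))+y(\ell)-y(0)\le J[\bar x]-\tau .
$$

The bounds on $\dot x$ and $d_F$ follow from (5.6) and (5.16).

For the acceleration, write (5.7) as

$$
Z'(\sigma)=\int_{\bar a}^{\bar b}k(\sigma,t)\,P_t^\tau\big(z(\sigma),\bar w(t)+\tau Q(\sigma)\big)\,dt+\beta(\sigma)w_0(z(\sigma)).
$$

By (4.5), (5.6) and (5.17), the dependence on $\sigma$ through $z$ and $Q$ is Lipschitzian of rank $CR/\tau+CMR\le CR/\tau$.

It remains to consider the dependence through $k$ and $\beta$. By (5.2), the first coordinate of $P_t^\tau$ is bounded by $2\hat\sigma'(t)$, and its first $n+1$ coordinates together are bounded by $3R\hat\sigma'(t)$. Substituting $\varsigma=\hat\sigma(t)$ and using (5.3), we find that this dependence has rank $C/\varepsilon$ in $\theta'$ and $CR/\varepsilon$ in $\xi'$. Altogether,

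$$
|\theta''|\le CR/\tau,\qquad|\xi''|\le CR^2/\tau .
$$

Finally $\ddot x\circ\theta=(\xi''\theta'-\xi'\theta'')/(\theta')^3$, and (5.6) completes the proof. ∎

**5.2. Lemma.** *Suppose that $V>0$ along a sequence of parameters with $M\to\infty$ and $M\tau\to0$. Then $\bar x$ has a normal or a singular multiplier.*

*Proof.* We suppress the index of the sequence and pass to subsequences freely.

By (5.17) and Helly's theorem, $Q\circ\hat\sigma/M$ converges everywhere on $[\bar a,\bar b]$ to a function $\bar Q=(\bar q,-\bar\lambda)$ of bounded variation. The unit vectors $(\eta,\eta_r)$ converge to a unit vector $(\bar\eta,\bar\eta_r)$. By (5.16), $\Xi_0\to(\bar e,l(\bar e))$. Hence (5.11) gives

$$
\bar\eta=(\bar q(\bar a),-\bar q(\bar b),-\bar\lambda)\in N_{\operatorname{epi}l}(\bar e,l(\bar e)).
$$

This is (1.4), and it implies $\bar\lambda\ge0$.

The images under $\hat t$ of the measures $\zeta\,d\sigma/M$, $\mu\nu\,d\sigma/M$ and $\mu\,d\sigma/M$ have bounded total variation. Let $m_0$, $m_1$ and $m$ be their weak-star limits. Since $\int_I|\zeta_0|/M\le C\tau$, equation (5.12) gives $d\bar q=m_0+m_1$, including any endpoint atoms. We redefine $\bar q$ at its interior discontinuities to be right continuous.

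The measure $m$ has total mass $\bar\eta_r$. Where $\mu>0$ we have $g(z)\ge-C\tau$, so $m$ is concentrated on $\{t:g(\bar z(t))=0\}$. The upper semicontinuity of $g^\circ$ gives

$$
\int\psi\,\langle d,dm_1\rangle\le\int\psi(t)\,g^\circ(\bar z(t);d)\,dm
$$

for every $d$ and every continuous $\psi\ge0$. In view of (4.7), it follows that

$$
m_1=\bar\nu\,m,\qquad\bar\nu(t)\in\overline\partial g(\bar z(t))\subset\overline N_S(\bar z(t))\setminus\{0\}\quad m\text{-a.e.}\tag{5.18}
$$

To identify $m_0$, define for good $t$

$$
\Gamma(t)=\{\zeta:(\zeta,\bar Q(t))\in N_G(\bar z(t),\bar w(t))\},\qquad\Sigma(t,d)=\sup_{\zeta\in\Gamma(t)}\langle\zeta,d\rangle,
$$

with $\sup\emptyset=-\infty$. The multifunction $\Gamma$ is measurable and closed-valued, and Lemma 4.1 bounds it uniformly. Put

$$
\Delta=|z-\bar z(t)|+|w-\bar w(t)|+\Big|\frac{W-w}{M\tau}-\bar Q(t)\Big|,
$$

and let $\overline\Delta(t)$ be its mean with respect to the probability measure $k(\sigma,t)\chi(u)\,d\sigma\,du$.

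We claim that $\overline\Delta\to0$ in $L^1$. The first two terms are controlled by (5.4), (5.15) and (5.16). For the third, write

$$
\frac{W-w}{M\tau}-\bar Q(t)=\frac{\hat w-w}{M\tau}+\frac{Q(\sigma)-Q(\hat\sigma(t))}M+\Big(\frac{Q(\hat\sigma(t))}M-\bar Q(t)\Big).
$$

After averaging and integrating in $t$, the first summand contributes at most $C/\sqrt M$, by (5.15). The second contributes at most $2\varepsilon\int_I|Q'|/M\le C\varepsilon$. The third tends to zero by bounded convergence. This proves the claim. Along a subsequence, $\overline\Delta\to0$ almost everywhere, with an integrable majorant.

Fix a good $t$, a vector $d$, and a real number $c>\Sigma(t,d)$. There is a constant $B=B(t,d,c)$ such that

$$
\frac{\varphi_t^\circ(z,W;d)}{M\tau}\le c+B\Delta\tag{5.19}
$$

for all $z$, $W$, $M$ and $\tau$. Indeed, when $\Delta$ is sufficiently small the left side is at most $c$, by (4.4), Lemma 4.1 and the closedness of the graph of $N_G$. For the remaining values of $\Delta$, use the bound $4\kappa_0|d|(|\bar Q(t)|+\Delta)$ on its absolute value, supplied by (4.3).

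Let $\Phi(t,d)$ be the mean of the left side of (5.19), evaluated along the auxiliary solution, with respect to $k(\sigma,t)\chi(u)\,d\sigma\,du$. Then

$$
|\Phi(t,d)|\le C|d|(1+\overline\Delta(t)),\qquad\limsup\Phi(t,d)\le\Sigma(t,d)\quad\text{a.e.}
$$

Multiply the first inequality in (5.13) by $\psi(\hat t(\sigma))/M$, where $\psi\ge0$ is continuous, and integrate over $I$. Since $|\hat t(\sigma)-t|\le\varepsilon$ wherever $k>0$, we may replace $\psi(\hat t(\sigma))$ by $\psi(t)$ on the right, with an error tending to zero. Fatou's lemma yields

$$
\int\psi\,\langle d,dm_0\rangle\le\int_{\bar a}^{\bar b}\psi(t)\,\Sigma(t,d)\,dt .
$$

Taking $d=0$ shows that $\Gamma(t)\ne\emptyset$ almost everywhere. As $\Sigma(t,d)\le C|d|$, the measure $m_0$ has a bounded density. A countable dense set of vectors $d$ shows that this density belongs to $\operatorname{co}\Gamma(t)$ almost everywhere. Together with (4.1) and (5.18), these facts give (1.2), (1.3) and the condition on the singular part of $d\bar q$, with $\bar\lambda$ in place of $\lambda$.

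If $\bar\lambda>0$, then $\bar q/\bar\lambda$ is a normal multiplier. Suppose that $\bar\lambda=0$ and $\bar q\equiv0$. Then $\bar\eta=0$, so $m$ has mass $1$. Also $m_0=0$ by Lemma 4.1, and hence $m_1=0$. This contradicts (5.18). So $\bar q$ is a singular multiplier whenever $\bar\lambda=0$. ∎

**Proof of Theorem 1.5.** Suppose first that $\bar x$ has no multiplier of either kind. By Lemma 5.2, there is a large integer $M$ such that the auxiliary solution has $V=0$ whenever $R\ge1$, $0<\tau\le M^{-2}$ and $T(R)\le\tau$. Fix this $M$ and put $\tau_0=M^{-2}$. Lemma 5.1 gives (1.5) and (a).

Now assume only that $\bar x$ has no singular multiplier. Add a scalar state $x_{n+1}$, and replace the data by

$$
L+\Psi_{\{0\}}(v_{n+1}),\qquad l+x_{n+1}(a),\qquad S\times\mathbb R.
$$

The corrected hypotheses hold at the arc $(\bar x,0)$, and $T(R)$ is unchanged. In any multiplier for this arc, $p_{n+1}$ is constant, with $p_{n+1}(\bar a)=\lambda$ and $p_{n+1}(\bar b)=0$. Hence $\lambda=0$ and $p_{n+1}\equiv0$, and the remaining components form a singular multiplier for $\bar x$.

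So $(\bar x,0)$ has no multiplier, and part (a) applies to it. We obtain an admissible arc $x$ satisfying (1.5), and a constant $x_{n+1}$, such that

$$
J[x]+x_{n+1}\le J[\bar x]-\tau,\qquad|x_{n+1}|\le C\tau .
$$

This proves (b). ∎

**Proof of Corollary 1.7.** For $s<\infty$,

$$
T(R)\le R^{-s}\int_{\{|\dot{\bar x}|>R\}}|\dot{\bar x}|^s\,dt=o(R^{-s}).
$$

Let $C$ be the constant of Theorem 1.5, and fix $\eta>0$. For large $R$, part (b) applies with $\tau=\eta R^{-s}$, and gives $E_1(CR)\le C\eta R^{-s}$. For large $\Lambda$ it applies with

$$
R=\eta\Lambda^{1/(s+2)},\qquad\tau=CR^2/\Lambda=C\eta^2\Lambda^{-s/(s+2)},
$$

and gives $E_2(\Lambda)\le C^2\eta^2\Lambda^{-s/(s+2)}$. Since $\eta$ is arbitrary, both rates follow. For $s=\infty$, fix $R\ge\max\{1,\|\dot{\bar x}\|_\infty\}$ and take $\tau=CR^2/\Lambda$. ∎
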